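# The Duality Gap of Wireless Networking under Arbitrary Fading and Imperfect Channel Knowledge

Claude

*Autonomous unpublished manuscript*

***Abstract*—The joint optimization of rates, routes, link capacities and powers in a wireless network is known to have zero duality gap when fading is continuous and all transmitters know the channel exactly. Both hypotheses are removed here. For strictly feasible problems, the relative gap is bounded in terms of how reliably neighboring terminals can agree on a diffuse random label. The bound involves the feasibility margin and the local degrees, but not the size of the network. For networks of bounded degree and bounded rates whose terminals hold conditionally i.i.d. channel estimates, it gives the exact worst-case order for every law of the channel and of its estimates. If the channel state is standard Gaussian of dimension at least $4\ln(1/\eta)$, the errors are Gaussian with small standard deviation $\eta$, and the degree satisfies $4\le\Delta\le1/\eta$, that order is $\eta\sqrt{\ln\Delta\,\ln(1/\eta)}$.**

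***Index Terms*—Channel estimation, common randomness, fading, Lagrangian duality, wireless networking.**

## I. Introduction

Layered network designs are justified by Lagrangian duality, and the justification is only as good as the duality gap is small. Ribeiro and Giannakis [1] showed that the gap of a general wireless networking problem vanishes if the fading distribution has no atoms. Their proof divides the channel states into two sets and runs a different power policy on each. Every transmitter must therefore decide correctly which set contains the current state. This paper determines how much of their theorem survives when the states cannot be divided finely, or when the transmitters observe them with errors.

### A. Related Work

Zero duality gap was established for spectrum management over a continuum of frequencies in [2], [3], and for fading networks in [1]; see also [4]. Kalogerias and Pougkakiotis [5] extend it to convex risk constraints and to some structured policy classes. These results rest on Lyapunov's convexity theorem or its extensions. They require a nonatomic state that is available to the whole policy.

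With atoms, the Shapley–Folkman lemma and its relatives give approximate convexity [6]–[9]. For $m$ normalized constraints and largest atom $\delta$, the basic estimate of the error per constraint has order $m\delta$. Vector balancing improves this to $\sqrt m\,\delta$ [10], and independent rounding gives $\sqrt{\delta\ln m}$. The first two estimates are sharper than ours when $m$ is small. All three assume a commonly known state and become vacuous as the network grows.

Transmitters with different observations form a team, and the performance vectors that a team can achieve need not form a convex set [11]. Agreement on random values from correlated observations is studied in [12], [13], and a similar tradeoff arises in locality-sensitive hashing [14]. We show that one such tradeoff determines the worst-case duality gap. We know of no earlier bound on the gap of [1] in terms of estimation error.

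Our rounding argument borrows three devices from discrepancy theory: projected random walks [15], multiplicative weights [16], and repeated halving [17]. Other borrowed tools are credited where they are used.

### B. Organization and Contributions

Section II extends the model of [1] to arbitrary observations. The results are as follows.

*General bound.* Theorem 1, in Section III, bounds the relative gap of every strictly feasible problem. It gives zero gap in the setting of [1].

*Matching converse.* Theorem 2, in Section IV, treats networks with bounded degree, bounded rates and conditionally i.i.d. estimates. It identifies a number $\kappa$, determined by the law of the channel and its estimates, as the order of the worst-case relative gap.

*Explicit laws.* Theorem 3, in Section V, evaluates $\kappa$ for perfect estimates of an arbitrary channel, and finds its order for Gaussian channels with small Gaussian errors. Theorem 4 finds the dependence on the degree when the Gaussian state has sufficiently high dimension.

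## II. Problem Formulation

Terminals are the vertices of a finite graph, some of whose directed edges are usable links. As in [1], $a_i^k$ is the rate at which terminal $i$ admits flow $k$, $r_{ij}^k$ is the rate of that flow on link $(i,j)$, $c_{ij}$ is the link capacity, and $p_i$ is the average power. The vector $X$ of these variables lies in a compact box $\mathcal B$. It must satisfy

$$a_i^k\le\sum_j\big(r_{ij}^k-r_{ji}^k\big),\qquad \sum_k r_{ij}^k\le c_{ij},\tag{1}$$

where the first constraint is omitted at the destination of flow $k$. The utility $U(X)$ is concave and continuous on $\mathcal B$.

### A. Channel Knowledge and Power Policies

The channel gains are measurable functions of a random state $H$. The instantaneous powers $p_{ij}^f$ on the tones $f$ are divided into blocks, and block $\boldsymbol p_v$ is set by *controller* $v$. This controller observes $Y_v$. The variables $H$ and $Y_v$ take values in standard Borel spaces and have an arbitrary joint law.

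A *policy* $\boldsymbol p$ consists of measurable rules $\boldsymbol p_v(Y_v)\in\mathcal P_v(Y_v)$, where the admissible sets need not be convex. The model of [1] has a single controller, which observes $H$.

Each link and each terminal contributes one ergodic constraint $e$, with a service $s_e$ and a demand $x_e$. For a link, $s_e(H,\boldsymbol p)$ is its instantaneous capacity summed over tones, and $x_e(X)=c_{ij}$. For a terminal, $s_e=-\sum_{j,f}p_{ij}^f$ and $x_e(X)=-p_i$. Services are measurable, and all admissible powers satisfy

$$\underline s_e(H)\le s_e(H,\boldsymbol p)\le\underline s_e(H)+b_e(H)\tag{2}$$

for some integrable $\underline s_e$ and $b_e$ with $B_e:=\mathbb E\,b_e(H)>0$. Write $z_e(\boldsymbol p):=\mathbb E\,s_e(H,\boldsymbol p)$.

The *scope* $S_e$ is a nonempty set of controllers whose powers, together with $H$, determine $s_e$. Each scope has at most $q$ members, and each controller belongs to $S_e$ for at most $d$ constraints $e$.

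An *SINR network of degree $\Delta$* is the following special case. The graph has maximum degree at most $\Delta$, and there is one controller per terminal. The capacity of a tone is a bounded function of its signal-to-interference-plus-noise ratio (SINR), where interference at a receiver comes from itself and its neighbors. Powers are bounded and each $b_e$ is constant. In this case we may take

$$q=\Delta+1,\qquad d=(\Delta+1)^2.\tag{3}$$

### B. Optimal Design and Its Lagrange Dual

The design problem is

$$\mathsf P=\sup\{U(X):\ X\in\mathcal B\text{ satisfies (1)},\ x_e(X)\le z_e(\boldsymbol p)\text{ for all }e\},\tag{4}$$

where $\boldsymbol p$ ranges over policies. Attach multipliers $\Lambda\ge0$ to (1) and to the ergodic constraints. Let $g(\Lambda)$ be the supremum of the Lagrangian over $X\in\mathcal B$ and policies, and put $\mathsf D=\inf_{\Lambda\ge0}g(\Lambda)$.

We assume strict feasibility with *margin* $\gamma>0$. That is, some $X^\circ\in\mathcal B$ satisfying (1) and some policy $\boldsymbol p^\circ$ obey

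$$x_e(X^\circ)+\gamma B_e\le z_e(\boldsymbol p^\circ)\quad\text{for all }e.\tag{5}$$

Write $U^\circ=U(X^\circ)$.

Some qualification of this kind is needed even in the setting of [1], although none is stated there. Take one link with $H$ uniform on $[1,2]$, powers in $[0,1]$, capacity $\mathbb 1\{Hp>1\}$, required rate $1$ and average power budget $\ln2=\mathbb E[1/H]$. This problem is infeasible. It becomes feasible under every increase of the budget, so its dual value is finite.

Let $\mathcal K$ be the closed convex hull of the vectors $z(\boldsymbol p)$, which is compact by (2). The Lagrangian is affine in $z$, so $g(\Lambda)$ is its maximum over $\mathcal B\times\mathcal K$. The minimax theorem [18] gives

$$\mathsf D=\max\{U(X):\ X\in\mathcal B\text{ satisfies (1)},\ z\in\mathcal K,\ x(X)\le z\}.\tag{6}$$

Thus $\mathsf D$ is the utility of ideal time sharing among policies.

## III. Near Optimality of the Dual Relaxation

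Controllers can imitate time sharing by computing a label from their observations. A *labeling* $Q$ consists of measurable maps $Q_v$ into a finite set $\{1,\dots,N\}$. Let $\Omega_{et}$ be the event that $Q_v(Y_v)=t$ for all $v\in S_e$, and set

$$\pi_{et}=\frac{\mathbb E[b_e(H)\mathbb 1_{\Omega_{et}}]}{B_e},\qquad \zeta(Q)=\max_e\Big(1-\sum_t\pi_{et}\Big),\qquad \sigma(Q)=\max_e\Big(\sum_t\pi_{et}^2\Big)^{1/2}.$$

For constant $b_e$, $\zeta(Q)$ is the largest probability of disagreement within a scope, and $\sigma(Q)$ measures how concentrated the agreed label is. Define

$$\varepsilon=\inf_Q\Big[\zeta(Q)+76\sqrt{q\ln(2d)}\;\sigma(Q)\Big].\tag{7}$$

***Theorem 1:*** For every joint law of the channel and the observations, a problem (4) with margin $\gamma$ satisfies

$$0\le\mathsf D-\mathsf P\le\frac{\varepsilon}{\gamma}\,(\mathsf D-U^\circ).\tag{8}$$

The number of terminals does not appear in (7), and controllers that share no scope need not agree.

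To recover the theorem of [1] under (5), let a single controller observe a nonatomic $H$. Label the states by increasingly fine finite partitions that separate points. Then $\zeta=0$, and $\sum_t\pi_{et}^2$ decreases to the probability that two independent draws from the $b_e$-weighted law of $H$ coincide. This probability is zero, so $\varepsilon=0$ and $\mathsf P=\mathsf D$.

The proof rests on the following substitute for Lyapunov's theorem.

***Lemma 1:*** For every $z\in\mathcal K$ and $\varepsilon'>\varepsilon$, some policy satisfies $z_e(\boldsymbol p)\ge z_e-\varepsilon'B_e$ for all $e$.

*Proof of Theorem 1:* We have $U^\circ\le\mathsf P\le\mathsf D$, which settles the case $\varepsilon\ge\gamma$. Otherwise choose $\varepsilon'\in(\varepsilon,\gamma)$ and put $\theta=\varepsilon'/\gamma$. Let $(X^*,z^*)$ attain (6), and define

$$X=(1-\theta)X^*+\theta X^\circ,\qquad z=(1-\theta)z^*+\theta z(\boldsymbol p^\circ).$$

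Then $X\in\mathcal B$ satisfies (1), $z\in\mathcal K$, and $z_e\ge x_e(X)+\varepsilon'B_e$. Lemma 1 supplies a policy that makes $X$ feasible. By concavity, $\mathsf P\ge U(X)\ge\mathsf D-\theta(\mathsf D-U^\circ)$. Let $\varepsilon'\downarrow\varepsilon$. ∎

To prove Lemma 1 we assign a policy to each label. An independent random assignment would need a union bound over the entire network. We avoid it by letting different controllers take their rules from different policies, as the next lemma permits.

***Lemma 2:*** Suppose that $0\le\alpha_{et},\beta_{et}\le w_{et}$ for $t=1,\dots,N$, and that $\sum_tw_{et}^2\le\omega^2$ for every $e$. There are real numbers $y_{vt}$ such that, for every $e$,

$$\sum_t\Big[\alpha_{et}\mathbb 1\Big\{\min_{v\in S_e}y_{vt}>0\Big\}+\beta_{et}\mathbb 1\Big\{\max_{v\in S_e}y_{vt}<0\Big\}\Big]\ge\sum_t\frac{\alpha_{et}+\beta_{et}}2-22\,\omega\sqrt{q\ln(2d)}.\tag{9}$$

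*Proof of Lemma 1:* Fix $Q$ for which the bracket in (7) is less than $\varepsilon'$. Uniform averages of $2^L$ vectors $z(\boldsymbol p)$, with repetitions allowed and $L$ arbitrary, are dense in $\mathcal K$. It therefore suffices to treat such an average, with the bracket in place of $\varepsilon'$.

For a policy $\boldsymbol p$, let

$$f_{et}(\boldsymbol p)=B_e^{-1}\,\mathbb E\big[(s_e(H,\boldsymbol p)-\underline s_e(H))\mathbb 1_{\Omega_{et}}\big]\in[0,\pi_{et}].$$

This number depends only on the rules of the controllers in $S_e$. A *table of depth $j$* is an array of policies $\boldsymbol p^{t,i}$ with $t\le N$ and $i\le2^j$. Its value at $e$ is $2^{-j}\sum_{t,i}f_{et}(\boldsymbol p^{t,i})$.

Start at depth $L$, placing in every row the policies whose average is $z$. By (2), the value at $e$ is at least $(z_e-\mathbb E\underline s_e)/B_e-\zeta(Q)$.

To pass from depth $j$ to depth $j-1$, apply Lemma 2 to the indices $(t,i)$ with $i\le2^{j-1}$, taking

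$$\alpha=2^{1-j}f_{et}(\boldsymbol p^{t,2i-1}),\qquad\beta=2^{1-j}f_{et}(\boldsymbol p^{t,2i}),\qquad w=2^{1-j}\pi_{et}.$$

We may take $\omega=2^{(1-j)/2}\sigma(Q)$. In the new entry $(t,i)$, controller $v$ uses its rule from $\boldsymbol p^{t,2i-1}$ if $y_{v,(t,i)}>0$, and its rule from $\boldsymbol p^{t,2i}$ otherwise. This is again a policy. Since $f_{et}\ge0$, the new value is at least the left side of (9), while the old value is $\sum(\alpha+\beta)/2$. The total loss down to depth zero is thus at most

$$22(2+\sqrt2)\sqrt{q\ln(2d)}\,\sigma(Q)\le76\sqrt{q\ln(2d)}\,\sigma(Q).$$

One policy $\boldsymbol p^t$ now remains for each label. Let controller $v$ use its rule from $\boldsymbol p^t$ when $Q_v(Y_v)=t$. On $\Omega_{et}$, the resulting policy $\boldsymbol p$ gives the same service $s_e$ as $\boldsymbol p^t$. Outside these events it gives at least $\underline s_e$. Hence $(z_e(\boldsymbol p)-\mathbb E\underline s_e)/B_e\ge\sum_tf_{et}(\boldsymbol p^t)$, which proves the lemma. ∎

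*Proof of Lemma 2:* Rescale so that $\omega=1$, the case $\omega=0$ being trivial, and put $\mu=5\sqrt{q\ln(2d)}$.

*Step 1: A smooth lower bound on the indicator.* Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\varphi'\le3/2$ and $\int|\varphi''|\le3$. For $\rho\in(0,1]$, $\tau\in[0,1]$ and a standard normal $Z$, let

$$u(\tau,x)=\mathbb E\,\varphi\big((x+\sqrt\tau Z)/\rho\big),\qquad\psi=u-\rho u(1-u).$$

Primes denote derivatives in $x$, and $\theta_\tau=(2\pi\tau)^{-1/2}$. We have $\partial_\tau u=u''/2$. The density of $\sqrt\tau Z$ is at most $\theta_\tau$, so $0\le u'\le\min\{\theta_\tau,3/(2\rho)\}$ and $|u''|\le3\theta_\tau/\rho$. Consequently,

$$0\le\psi'\le2\theta_\tau,\qquad|\psi''|\le9\theta_\tau/\rho,\qquad\tfrac12\psi''-\partial_\tau\psi=\rho(u')^2\ge\tfrac\rho4(\psi')^2.$$

For a vector $y$ whose entries have mean $\bar y$, put

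$$\ell(y)=\bar y-\sqrt{\rho^2+\|y-\bar y\mathbf 1\|^2},\qquad G_\rho(\tau,y)=\psi(\tau,\ell(y)).$$

Then $\ell(y)<\min_vy_v$ and $\ell(0)=-\rho$. Hence

$$G_\rho(0,y)\le\mathbb 1\{\min_vy_v>0\},\qquad G_\rho(1,0)\ge\Pr(Z\ge2\rho)-\tfrac\rho4\ge\tfrac12-1.05\rho.\tag{10}$$

Differentiation gives $\mathbf 1^T\nabla\ell=1$, $\|\nabla\ell\|^2\le2$, $\nabla^2\ell\,\mathbf 1=0$ and $\|\nabla^2\ell\|_{\rm op}\le1/\rho$. Since $\nabla^2G_\rho=\psi''\nabla\ell\nabla\ell^T+\psi'\nabla^2\ell$, it follows that

$$\tfrac12\mathbf 1^T\nabla^2G_\rho\mathbf 1-\partial_\tau G_\rho\ge\tfrac\rho8\|\nabla G_\rho\|^2,\qquad2\|\nabla^2G_\rho\mathbf 1\|_\infty+\|\nabla^2G_\rho\|_{\rm op}\le\frac{46\theta_\tau}\rho.\tag{11}$$

*Step 2: Potentials.* Given $e$ and $t$, set $\rho=\mu w_{et}$. If $0<\rho\le1$, define for $y\in\mathbb R^{S_e}$

$$F_{et}(\tau,y)=\alpha_{et}G_\rho(\tau,y)+\beta_{et}G_\rho(\tau,-y).$$

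Otherwise let $F_{et}=0$; in that case $(\alpha_{et}+\beta_{et})/2\le\mu w_{et}^2$. Let $F_e$ be the sum over $t$ of $F_{et}$ evaluated at $(y_{vt})_{v\in S_e}$. By (10), $F_e(0,y)$ is at most the left side of (9), and

$$F_e(1,0)\ge\tfrac12\sum_t(\alpha_{et}+\beta_{et})-2.1\mu.\tag{12}$$

For vectors $a,b$ and scalars $\alpha,\beta\in[0,w]$ we have $\|\alpha a+\beta b\|^2\le2w(\alpha\|a\|^2+\beta\|b\|^2)$. Together with (11), this yields

$$\tfrac12\mathbf 1^T\nabla^2F_{et}\mathbf 1-\partial_\tau F_{et}\ge\tfrac\mu{16}\|\nabla F_{et}\|^2,\qquad2\|\nabla^2F_{et}\mathbf 1\|_\infty+\|\nabla^2F_{et}\|_{\rm op}\le\frac{92\theta_\tau}\mu.\tag{13}$$

All derivatives of $F_e$ of orders one to three are bounded uniformly in $\tau\in[0,1]$ and $y$.

*Step 3: A random walk.* Start from $\tau=1$, $y=0$, and weights $W_{ev}=1$ for $v\in S_e$. Perform $M$ steps, with $M$ large. At each step, let $g_{ev}\in\mathbb R^N$ be the gradient of $F_e$ with respect to $y_v=(y_{vt})_t$. Let $\Pi_v$ be the orthogonal projector onto the span of the single vector $\sum_{e:\,v\in S_e}W_{ev}g_{ev}$.

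Draw one fresh uniform $\xi\in\{\pm1\}^N$, shared by all controllers. Put $\xi^v=(I-\Pi_v)\xi$ and update

$$\tau\leftarrow\tau-\frac1M,\qquad y_v\leftarrow y_v+\frac{\xi^v}{\sqrt M},\qquad W_{ev}\leftarrow W_{ev}\Big(1-\frac{\mu\langle g_{ev},\xi^v\rangle}{8\sqrt M}\Big).$$

For large $M$ the weights stay positive. The choice of $\Pi_v$ keeps $\sum_{e:\,v\in S_e}W_{ev}$ constant, so $W_{ev}\le d$ throughout.

Consider $\Psi_e=F_e+(8/\mu)\sum_{v\in S_e}\ln W_{ev}$. In the Taylor expansion of its increment, the terms of order $M^{-1/2}$ cancel. The increment equals $R/M+O(M^{-3/2})$, where

$$R=\sum_t\Big[\tfrac12(\xi_t\mathbf 1-k_t)^T\nabla^2F_{et}(\xi_t\mathbf 1-k_t)-\partial_\tau F_{et}\Big]-\frac\mu{16}\sum_{v\in S_e}\langle g_{ev},\xi^v\rangle^2$$

and $k_t$ has entries $k_{vt}=(\Pi_v\xi)_t$ for $v\in S_e$. Implied constants depend on the instance but not on $M$.

Conditionally on the past,

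$$\mathbb E[\xi_tk_{vt}]=\mathbb E[k_{vt}^2]=(\Pi_v)_{tt},\qquad\sum_{v\in S_e}\mathbb E\langle g_{ev},\xi^v\rangle^2\le\sum_t\|\nabla F_{et}\|^2.$$

By (13), the conditional mean of $R$ is therefore at least

$$-\frac{46\theta_\tau}\mu\sum_{v\in S_e}\operatorname{tr}\Pi_v\ge-\frac{46q\theta_\tau}\mu.$$

*Step 4: Conclusion.* The sum of $\theta_\tau/M$ over all steps is at most $2/\sqrt{2\pi}<0.8$. The centered terms $R/M$ are martingale differences of size $O(1/M)$, so their sum has variance $O(1/M)$. There are finitely many constraints. By Chebyshev's inequality, some realization of the walk decreases every $\Psi_e$ by at most $37q/\mu+o(1)$ as $M\to\infty$. For that realization, (12) and $W_{ev}\le d$ give

$$F_e(0,y)\ge\tfrac12\sum_t(\alpha_{et}+\beta_{et})-2.1\mu-\frac{(37+8\ln d)q}\mu-o(1).$$

Since $37+8\ln d\le54\ln(2d)$, the loss is at most $21.3\sqrt{q\ln(2d)}+o(1)$. This proves (9). ∎

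### A. Separation in Layers

The Lagrangian contains the policy in a single term. When $U$ is a sum of rate utilities and power costs, $g(\Lambda)$ therefore splits into the transport, network, link and physical layer subproblems of [1, Theorem 3]. Theorem 1 says that the resulting layered value $\mathsf D$ exceeds the true optimum by at most the fraction $\varepsilon/\gamma$ of $\mathsf D-U^\circ$. With unequal observations the physical layer subproblem is a team problem, and we make no claim that it separates over fading states.

## IV. Worst-Case Networks

From now on the observations $Y_1,Y_2,\dots$ are independent and identically distributed given $H$. Fix their joint law with $H$. For a finite-valued measurable map $Q$, let $\|Q\|$ be the Euclidean norm of the probability vector of $Q(Y_1)$. Define

$$\kappa=\inf_Q\big[\Pr\{Q(Y_1)\ne Q(Y_2)\}+\|Q\|\big].\tag{14}$$

***Theorem 2:*** For every such law, the following hold.

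(a) Every SINR network of degree $\Delta$ with margin $\gamma$ satisfies

$$\mathsf D-\mathsf P\le\frac{80(\Delta+1)\kappa}\gamma(\mathsf D-U^\circ).$$

(b) There is an SINR network of degree $4$, with total throughput as its utility, $\gamma=1/2$ and $U^\circ=0<\mathsf D$, for which $\mathsf D-\mathsf P\ge\kappa\mathsf D/400$.

In particular, all strictly feasible SINR networks have zero gap if and only if $\kappa=0$.

Part (b) follows from a statement that we will also need for larger degrees. Let

$$\chi_\Delta=\inf_{Q_1,\dots,Q_\Delta}\big[\Pr\{Q_1(Y_1),\dots,Q_\Delta(Y_\Delta)\text{ are not all equal}\}+\|Q_1\|\big].$$

***Lemma 3:*** For each $\Delta\ge4$ there is an SINR network of degree $\Delta$, with total throughput as its utility, $\gamma=1/2$ and $U^\circ=0<\mathsf D$, for which $\mathsf D-\mathsf P\ge\chi_\Delta\mathsf D/200$.

*Proof of Theorem 2:* Give every terminal the same map $Q$. Then $\zeta\le\Delta\Pr\{Q(Y_1)\ne Q(Y_2)\}$ and $\sigma\le\|Q\|$. By (3), the coefficient of $\sigma$ in (7) is at most $80(\Delta+1)$. Theorem 1 now gives (a).

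Comparing both $Q_1(Y_1)$ and $Q_1(Y_3)$ with $Q_2(Y_2)$ shows that

$$\Pr\{Q_1(Y_1)\ne Q_1(Y_3)\}\le2\Pr\{Q_1(Y_1)\ne Q_2(Y_2)\}.$$

Thus $\kappa\le2\chi_4$, and Lemma 3 gives (b). ∎

*Proof of Lemma 3:* Fix a large integer $K$. Repeated two-lifts of a complete bipartite graph give a $(\Delta-1)$-regular bipartite graph on $\nu=2(\Delta-1)2^K$ vertices whose second eigenvalue is at most $2\sqrt{\Delta-2}$ [19]. Its normalized spectral gap is at least $1-2\sqrt2/3>1/18$. Give each vertex $v$ signs $A_v(1),\dots,A_v(K)$, using every sign pattern equally often. Set $A_v(0)=-1$ and $\bar A_v=K^{-1}\sum_{k\ge1}A_v(k)$.

*The network.* Vertex $v$ becomes a transmitter and a receiver, joined by a usable link that carries its own flow. The transmitter also interferes at the receivers of the vertices adjacent to $v$, so the degree is $\Delta$. Receivers do not transmit. Noise has unit power. Direct gains may be any functions of $H$ with values in $[1,1.4]$, and interfering gains any functions with values in $[3,4]$.

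Tones are indexed by $f=(f_0,\dots,f_K)\in\{\pm1\}^{K+1}$. With $T=2^K$, a tone carries rate

$$T^{-1}\big(\mathbb 1\{\mathrm{SINR}>1\}+\mathbb 1\{\mathrm{SINR}>3\}\big).$$

Each transmitter chooses one of the power masks $k=0,\dots,K$. Mask $k$ puts power $3+A_v(k)$ on each tone with $f_k=1$ if $v$ is a left vertex, and on each tone with $f_k=-1$ if $v$ is a right vertex. The average power budget is $T(3+\bar A_v^+)$, where $x^+=\max\{x,0\}$. Receivers have budget $1$, and rate variables lie in $[0,2]$.

If all neighbors of $v$ use the same mask $k$ as $v$, link $v$ sees no interference and has rate $(3+A_v(k))/2\in\{1,2\}$. If some neighbor uses a different mask, at least half of its tones collide. A colliding tone has SINR at most $5.6/7<1$ and carries nothing.

For the reference design, use mask $0$ everywhere, set all rate variables to zero, and set the power variables to their budgets. Take $b_e=2$ for links, $b_e=2T$ for transmitters and $b_e=1$ for receivers. Then (5) holds with $\gamma=1/2$ and $U^\circ=0$.

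Uniform time sharing of the common masks $1,\dots,K$ respects all budgets. Since $\sum_v\bar A_v=0$, (6) gives $\mathsf D\ge3\nu/2$.

*Feasible policies.* Let $Q_v=Q_v(Y_v)$ be the mask chosen under a feasible policy. Put $\theta_v=\mathbb EA_v(Q_v)$, and let $L_v$ be the probability that some neighbor of $v$ chooses a different mask. Let $\bar\theta$ and $\bar L$ be the averages over $v$ of $|\theta_v|$ and $L_v$.

The power budget forces $\theta_v\le\bar A_v^+$, and hence $\theta_v\le2\bar A_v^+-|\theta_v|$. The average of $2\bar A_v^+$ equals that of $|\bar A_v|$, which is at most $K^{-1/2}$. The mean rate of link $v$ is at most $(3+\theta_v-L_v)/2$. The throughput is therefore at most

$$\frac\nu2\big(3+K^{-1/2}-\bar\theta-\bar L\big).\tag{15}$$

Apply the spectral gap inequality to the indicator vectors of the masks and take expectations. This gives

$$\nu^{-2}\sum_{u,v}\Pr\{Q_u\ne Q_v\}\le18\bar L.$$

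A weighted sum $S$ of independent signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge(\mathbb ES^2/3)^{1/2}$. Fixing one of the signs does not change the law of $|S|$. Thus, for every $u$,

$$\frac{\|Q_u\|}{\sqrt3}\le\frac1\nu\sum_v|\mathbb EA_v(Q_u)|\le\bar\theta+\frac2\nu\sum_v\Pr\{Q_u\ne Q_v\}.$$

By definition, $\chi_\Delta\le L_u+\|Q_u\|$ for each $u$. Averaging over $u$ gives

$$\chi_\Delta\le\bar L+\sqrt3(\bar\theta+36\bar L)\le64(\bar\theta+\bar L).$$

If $\chi_\Delta>0$, then (15) yields $\mathsf P\le(3\nu/2)(1-\chi_\Delta/200)$ for large $K$, as required. If $\chi_\Delta=0$, the claimed inequality is weak duality. ∎

## V. Explicit Laws for the Gap

We now evaluate these bounds. Let $\tilde H$ be an independent copy of $H$. The *Gaussian model* has

$$Y_i=H+\eta Z_i,$$

where $H,Z_1,Z_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^n$. It describes noisy estimates of the normalized coefficients underlying Rayleigh or Rice fading. Below, $c$, $C$ and $\eta_0$ are positive absolute constants whose values may change between occurrences.

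### A. Dependence on the Fading Law and the Error Level

***Theorem 3:***

(a) If $Y_i=H$, then $\kappa=\big(\sum_h\Pr\{H=h\}^2\big)^{1/2}$.

(b) If $H\in\mathbb R^n$ and $Y_i=H+\eta Z_i$, with i.i.d. integrable $Z_i$ independent of $H$, then

$$\kappa\le\inf_{w>0}\Big[\frac{7\eta\,\mathbb E\|Z_1\|}w+\Big(\mathbb E\,e^{-\|H-\tilde H\|^2/(8w^2)}\Big)^{1/2}\Big].$$

(c) In the Gaussian model, for all $n\ge1$ and $0<\eta\le\eta_0$,

$$c\kappa_*\le\kappa\le C\kappa_*,\qquad\kappa_*:=\eta^{n/(n+2)}\sqrt{\min\{n,\ln(1/\eta)\}}.$$

By (a), $N$ equiprobable and perfectly known states give a worst-case relative gap of order $N^{-1/2}$ at fixed degree. By (b) with $w=\sqrt\eta$, the bound of Theorem 2(a) tends to zero with $\eta$ for every nonatomic law. By (c), exact duality can fail under arbitrarily small Gaussian errors.

The upper bounds use correlated sampling, as in [20].

***Lemma 4:*** For $w>0$ there is a random countable Borel partition of $\mathbb R^k$ with the following properties.

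(i) If $j\ge2$ points lie in a ball of radius $aw$, the probability that they are not all in one cell is at most $4a\sqrt{\ln j}$.

(ii) Two points $y,y'$ share a cell with probability at most $e^{-\|y-y'\|^2/(8w^2)}$.

*Proof:* Let $f_y$ be the density of $\mathcal N(y,w^2I)$. Draw a unit-rate Poisson process of points $(x,u,t)\in\mathbb R^k\times(0,\infty)^2$. Label $y$ by the point with least $t$ among those with $u\le f_y(x)$. Then $y_1,\dots,y_j$ share a label with probability

$$\int\min_if_{y_i}\Big/\int\max_if_{y_i}.$$

For two points this is at most $\int\sqrt{f_yf_{y'}}$, which proves (ii).

For (i), let $y_0$ be the center of the ball and put $b=\sqrt{2\ln j}$. We may assume $0<a\le b$, since the claim is otherwise trivial. Under $f_{y_0}$, the ratios $f_{y_i}/f_{y_0}$ have the form $\exp(\langle Z,d_i\rangle-\|d_i\|^2/2)$, with $Z$ standard Gaussian and $\|d_i\|\le a$. Taking moments of order $r=b/a\ge1$ gives

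$$\int\max_if_{y_i}\le\big(je^{r(r-1)a^2/2}\big)^{1/r}\le e^{ab}.$$

Jensen's inequality and $\mathbb E\min_i\langle Z,d_i\rangle\ge-ab$ give $\int\min_if_{y_i}\ge e^{-ab-a^2/2}$. The probability in (i) is thus at most $2ab+a^2/2\le4a\sqrt{\ln j}$. ∎

A countable partition can be made finite by merging all but finitely many cells. This does not increase disagreement and changes $\|Q\|$ arbitrarily little.

*Proof of Theorem 3:* For (a), $\|Q\|^2=\Pr\{Q(H)=Q(\tilde H)\}$. This is at least $\Pr\{H=\tilde H\}$, and decreases to it along refining partitions that separate points.

For (b), use Lemma 4. The mean disagreement is at most $4\sqrt{\ln2}\,\mathbb E\|Y_1-Y_2\|/w\le7\eta\,\mathbb E\|Z_1\|/w$. The mean of $\|Q\|^2$ is at most $\mathbb E\exp(-\|Y_1-\tilde Y\|^2/(8w^2))$, where $\tilde Y$ is an independent copy of $Y_1$. This is a Gaussian average of the squared modulus of the characteristic function of $Y_1$. It does not decrease when $Y_1$ is replaced by $H$. Jensen's inequality and a suitable realization of the partition give (b).

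For the upper bound in (c), apply (b) to the first $k=\min\{n,\lceil\ln(1/\eta)\rceil\}$ coordinates. In dimension $k$,

$$\mathbb E\,e^{-\|H-\tilde H\|^2/(8w^2)}=\big(1+1/(2w^2)\big)^{-k/2}\le(2w^2)^{k/2}.\tag{16}$$

Choosing $\sqrt2\,w=\eta^{2/(k+2)}$ gives $\kappa\le11\sqrt k\,\eta^{k/(k+2)}$. This is at most $C\kappa_*$, because either $k=n$ or $\eta^{k/(k+2)}\le e^2\eta$.

For the lower bound we combine the spectral argument of [14] with the rotation argument of [21]. Rescale the $Y_i$ to be standard Gaussian. Their correlation is $1/(1+\eta^2)$, whose arccosine is at least $\eta$ for $\eta\le1/2$. Fix $Q$ and put $\zeta=\Pr\{Q(Y_1)\ne Q(Y_2)\}$.

Let $A(t)$ be the probability that $Q$ agrees on two standard Gaussian vectors with correlation $e^{-t}$. We claim that, for $k\ge1$ and $t>0$,

$$A(t)\le e^{-k}\quad\Longrightarrow\quad\zeta\ge0.3\min\{1,\eta\sqrt{k/(2t)}\}.\tag{17}$$

The Hermite expansion gives $A(t)=\sum_{j\ge0}c_je^{-jt}$, with $c_j\ge0$ and $\sum_jc_j=1$. Thus $A$ is nonincreasing, and Jensen's inequality gives $A(t/k)\le A(t)^{1/k}\le1/e$. The angle $\vartheta=\arccos e^{-t/k}$ is at most $\sqrt{2t/k}$.

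Divide the path $Z\cos s+Z'\sin s$, $0\le s\le\vartheta$, into $\lceil\vartheta/\eta\rceil$ equal arcs, where $Z,Z'$ are independent standard Gaussian vectors. The labels at the ends of each arc differ with probability at most $\zeta$. Hence $1-1/e\le\lceil\vartheta/\eta\rceil\zeta$, which proves (17).

Choose $\eta_0$ so that $\kappa_*\le\eta^{1/4}\le1/e$. We may assume $\|Q\|\le\kappa_*$. Gaussian hypercontractivity [22, Ch. 11] says that two standard Gaussian vectors with correlation $\varrho\ge0$ both lie in a set of measure $\pi$ with probability at most $\pi^{2/(1+\varrho)}$. Summing over the cells of $Q$, of measures $\pi_j$, gives

$$A(\ln3)\le\sum_j\pi_j^{3/2}\le\|Q\|\le\eta^{1/4}.$$

By (17),

$$\zeta\ge c\eta\sqrt{\ln(1/\eta)}.\tag{18}$$

Now put $t=8e^{14}\eta^{4/(n+2)}$. If $t>1$, then $\eta^{-2/(n+2)}\le C$, and (18) gives $\zeta\ge c\kappa_*$.

Suppose $t\le1$, so that $1-e^{-2t}\ge t/2$. Where the second vector has squared norm at most $10n$, the density of the correlated pair relative to an independent pair is at most $(2e^{10}/t)^{n/2}$. The remaining event has probability at most $2^{n/2}e^{-5n/2}\le e^{-2n}$. Since $\|Q\|^2\le2^n\eta^{2n/(n+2)}$,

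$$A(t)\le\|Q\|^2(2e^{10}/t)^{n/2}+e^{-2n}\le2e^{-2n}\le e^{-n}.$$

Applying (17) with $k=n$ gives $\zeta\ge c\kappa_*$. ∎

### B. Dependence on the Degree

For Gaussian states of high dimension, the factor $\Delta+1$ in Theorem 2 can be replaced by a multiple of $\sqrt{\ln\Delta}$, and no further.

***Theorem 4:*** In the Gaussian model, suppose that $0<\eta\le\eta_0$, $4\le\Delta\le1/\eta$ and $n\ge4\ln(1/\eta)$. Put

$$\Gamma=\eta\sqrt{\ln\Delta\,\ln(1/\eta)}.$$

Every SINR network of degree $\Delta$ with margin $\gamma$ satisfies $\mathsf D-\mathsf P\le C\Gamma(\mathsf D-U^\circ)/\gamma$. Some SINR network of degree $\Delta$, with $\gamma=1/2$ and $U^\circ=0<\mathsf D$, satisfies $\mathsf D-\mathsf P\ge c\Gamma\mathsf D$.

The lower bound uses a theorem of Isaksson and Mossel [23]. Let several standard Gaussian vectors be jointly Gaussian with all cross-covariances equal to $\varrho I$, where $0\le\varrho\le1$. Among sets of prescribed Gaussian measures, the probability that each vector lies in its own set is maximized by half-spaces of the form $\{x:x_1\le a_i\}$.

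*Proof:* For the upper bound, let all terminals use one partition from Lemma 4, with $w=1/4$, on the first $k=\lceil4\ln(1/\eta)\rceil$ coordinates. The observations in a scope lie within $\eta\max_i\|Z_i\|$ of $H$. Gaussian concentration gives

$$\mathbb E\max_{i\le\Delta+1}\|Z_i\|\le\sqrt k+\sqrt{2\ln(\Delta+1)}\le C\sqrt{\ln(1/\eta)}.$$

For a fixed partition, the disagreement probability of every scope is at most that of $Y_1,\dots,Y_{\Delta+1}$. The mean of $\zeta(Q)$ over partitions is therefore at most $C\Gamma$. By (16), the mean of $\sigma(Q)$ is at most $8^{-k/4}\le\eta^2$. Hence $\varepsilon\le C\Gamma+80(\Delta+1)\eta^2\le C\Gamma$, and Theorem 1 applies.

For the lower bound, Lemma 3 reduces the claim to $\chi_\Delta\ge c\Gamma$. Fix $Q_1,\dots,Q_\Delta$. Let $L$ be the probability that their labels are not all equal, and let $\pi_{it}=\Pr\{Q_i(Y_i)=t\}$. Since $\Gamma\le\sqrt\eta$ for small $\eta$, we may assume that $L$ and $\|Q_1\|$ are both at most $\sqrt\eta$. Then every $\pi_{it}\le2\sqrt\eta$.

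Let $m_t$ be a median of $\pi_{1t},\dots,\pi_{\Delta t}$. Because $\sum_t(\pi_{it}-\pi_{1t})^+\le L$ for each $i$,

$$\sum_tm_t\le1+\frac2\Delta\sum_{i,t}(\pi_{it}-\pi_{1t})^+\le1+2L.\tag{19}$$

Fix $t$. At least $j=\lceil\Delta/2\rceil$ indices have $\pi_{it}\le m_t$. If $m_t=0$, the labels are all equal to $t$ with probability zero. Otherwise [23] bounds this probability by $\Pr\{\max_{i\le j}\xi_i\le-a\}$. Here the $\xi_i$ are standard normals with pairwise correlation $\varrho=1/(1+\eta^2)$, and $\Pr\{\xi_1\le-a\}=m_t$. In particular, $a\ge c\sqrt{\ln(1/\eta)}$.

Put $\delta=\eta\sqrt{(\ln\Delta)/2}$. Comparing Gaussian densities shows that

$$\Pr\{-a-\delta\le\xi_1\le-a\}\ge m_t(1-e^{-a\delta})\ge c\Gamma m_t.$$

Given $\xi_1=x$ in this interval, we can write

$$\xi_i=\varrho x+\sqrt{\varrho(1-\varrho)}\,g_0+\sqrt{1-\varrho}\,g_i,\qquad2\le i\le j,$$

with independent standard normals $g_0,g_2,\dots,g_j$. Since $j-1\ge\Delta/4$, with probability at least $c$ we have $g_0\ge0$ and $\max_{i\ge2}g_i>\sqrt{\ln\Delta}$. On that event some $\xi_i$ exceeds $x+\delta\ge-a$, because $x<0$ and $1-\varrho\ge\eta^2/2$.

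The labels are therefore all equal to $t$ with probability at most $m_t(1-c\Gamma)$. Summing over $t$ and using (19) gives $1-L\le(1+2L)(1-c\Gamma)$, so $3L\ge c\Gamma$. ∎

## VI. Concluding Remarks

Continuous, perfectly known fading closes the duality gap because it lets the terminals agree on an arbitrarily diffuse random label. Theorem 1 bounds the gap of a strictly feasible network when only an imperfect label is available. For SINR networks of fixed degree with conditionally i.i.d. estimates, Theorem 2 shows that this bound has the right order for every law.

The lower bounds are worst-case statements. Their networks use discrete power masks and gains that are bounded functions of the state, and they grow as $\kappa$ decreases. A particular network may have a much smaller gap. We have not determined the best dependence on the degree outside the range of Theorem 4, or proved a converse for estimates of unequal quality. The results also do not address the computational cost of the physical layer subproblem.
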